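# Loops under Strategies modulo Associativity and Commutativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every loop of a term rewrite system yields an infinite derivation, but this derivation need not obey the intended evaluation strategy. For syntactic rewriting, it is known how to decide whether it is innermost, outermost, leftmost, max-parallel, or allowed by a set of forbidden patterns. We settle these questions for rewriting modulo associativity and commutativity axioms.

If no symbol is both associative and commutative, then all of them are decidable. More generally, one can then handle every strategy whose violations are described by a first-order formula in which equality tests between subterms involve only the variables of a leading existential prefix. In contrast, with one associative and commutative symbol, the innermost, outermost, leftmost, and max-parallel cases are undecidable, even for a fixed system of three rules and loops of one step.

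The positive result rests on a theorem about words: for every non-erasing morphism $h$, the numbers $n$ for which $h^n(w)$ satisfies a given existential statement about equal factors form a computable, ultimately periodic set.

## 1 Introduction

The usual certificate for non-termination of a term rewrite system (TRS) is a *loop* $t\to^+C[t\mu]$, which can be repeated forever. If the TRS is evaluated under a strategy, one must also check that the strategy permits each of the infinitely many resulting steps. This is decidable for innermost rewriting [20] and for outermost and context-sensitive rewriting [21]. Thiemann, Sternagel, Giesl, and Schneider-Kamp [22] extended these results to leftmost and max-parallel strategies and to the forbidden patterns of [9]; see [16] for a formalization. Their method generates finitely many *matching problems*, which ask whether $u\mu^n$ is an instance of $\ell$ for some $n$, together with variants that also iterate the context.

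All these procedures concern syntactic rewriting. However, languages like Maude [4] combine strategies with lists, unordered pairs, and multisets, that is, with symbols that are associative (A), commutative (C), or both (AC). A left-hand side can then select arguments from anywhere in an exponentially long list, and it can compare sublists of unbounded length. The following example shows how much this changes the problem.

**Example 1.** Let "$\cdot$" be associative and consider the rules

$$x\cdot x\to x,\qquad \mathsf f(x,y)\to\mathsf f(x\cdot y,\;x),\qquad \mathsf g(x,y,z)\to\mathsf g(x\cdot y\cdot z,\;x\cdot z,\;y).$$

Each of the last two rules is a loop. Syntactically, the $\mathsf f$-loop is innermost, since it never builds a product of two equal arguments. Modulo associativity it is not innermost, because after three iterations its first argument is $x\cdot y\cdot x\cdot x\cdot y$.

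The $\mathsf g$-loop is innermost modulo associativity. This statement says that iterating $x\mapsto xyz$, $y\mapsto xz$, $z\mapsto y$ on a letter never creates a square, which is a form of Thue's theorem on square-free words [12].

So a decision procedure for innermost loops modulo associativity must be able to prove theorems like Thue's. We show that such a procedure exists, and we locate the border to undecidability.

- With any number of free, A-, and C-symbols, but no AC-symbol, it is decidable whether a loop respects a *definable* strategy (Corollary 17). This class contains all strategies treated in [20, 21, 22].
- With one AC-symbol, it is undecidable whether a loop is innermost, outermost, leftmost, or max-parallel (Theorem 19).
- Already modulo associativity, decidability is lost if one instantiates the derivation of a loop, or if one admits arbitrary first-order strategies (Theorems 20 and 21).

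We are not aware of earlier results on these questions. The closest work is in combinatorics on words. For iterated morphisms, power-freeness is decidable [14], and Cassaigne [3] decides pattern avoidance if the system is *circular*. For automatic sequences and some related classes, even first-order statements about factors are decidable [19]. Loops need not satisfy these hypotheses. Their variables can grow at unrelated exponential or polynomial rates, their function symbols do not grow at all, and they can generate arbitrarily high powers. We therefore prove a decidability result for all non-erasing morphisms (Theorem 13). Its core is Theorem 9: two occurrences of a factor that begins and ends with growing letters have almost the same ancestors, with one error bound for all generations.

Section 2 defines strategies modulo axioms. Sections 3 and 4 contain the results on words, and Section 5 applies them to loops. The undecidability results are proved in Section 6, and Section 7 concludes.

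## 2 Preliminaries

Signatures, TRSs, and domains of substitutions are finite. Let $E$ consist of associativity axioms for some binary symbols and commutativity axioms for some binary symbols. We call $E$ *AC-free* if no symbol has both axioms. We write $=_E$ for equality modulo $E$, and $=_A$ for equality modulo the associativity axioms of $E$.

The *flat form* of a term is obtained by merging nested applications of the same associative symbol into one node. Two terms are $E$-equal iff their flat forms agree up to the order of the children of commutative symbols. Since a redex may use only some children of an associative node, we need a generalization of positions.

**Definition 2 (Occurrences).** An *occurrence* in a term $u$ is a node of its flat form or a *group*. A group consists of at least two, but not all, children of a node with an associative symbol $f$. These children must be consecutive unless $f$ is commutative. The root of the group is $f$, and its arguments are its members. The arguments of a node are its children.

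Every occurrence $O$ denotes a term $u|_O$ modulo $E$, and every position of $u$ determines an occurrence. For a set $Q$ of positions, the structure $\mathcal O(u,Q)$ consists of the occurrences in $u$ with the following relations.

- $f(O;O_1,\dots,O_k)$ states that $O$ has root $f$ and splits into $O_1,\dots,O_k$. If $f$ is not associative, then the $O_i$ are the arguments of $O$, in their given order unless $f$ is commutative. If $f$ is associative, then $O_1,O_2$ result from dividing the arguments into two non-empty parts. These are a prefix and the remaining suffix unless $f$ is commutative.
- $O<O'$ states that $O$ is strictly above $O'$, i.e., $O'$ is reached from $O$ by one or more splits.
- $O\approx O'$ states that $u|_O=_E u|_{O'}$.
- $\mathrm{mark}(O)$ states that $O$ is determined by a position in $Q$.

Two occurrences are *parallel* if they are at or below different parts of one split. If the symbol of this split is not commutative, then the occurrence in the earlier part is *left of* the other. Both notions are first-order definable without $\approx$.

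We write $u\to_Q u'$ if $Q$ is a non-empty set of parallel positions and $u'$ results from rewriting $u$ at these positions, using matching modulo $E$. Between steps, a term may be replaced by an $E$-equal one. As in [22], a strategy is any restriction of the set of steps.

**Definition 3 (Definable strategies).** A *violation formula* is a sentence $\exists X_1\dots X_k\,\varphi$, where $\varphi$ is a Boolean combination of atoms $X_i\approx X_j$ and of arbitrary first-order formulas without $\approx$. It defines the strategy that forbids $u\to_Q u'$ iff the sentence holds in $\mathcal O(u,Q)$. Such strategies are called *definable*.

To express matching with a term $\ell$, take a variable $X_o$ for each position $o$ of $\ell$. Require $f(X_o;X_{o1},\dots,X_{ok})$ whenever $\ell|_o$ has root $f$, and require $X_o\approx X_{o'}$ whenever $o$ and $o'$ carry the same variable. Then $X_\varepsilon$ ranges over the occurrences that are instances of $\ell$ modulo $E$. Hence, the following strategies are definable.

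| Strategy | A step is forbidden iff there is … |
|---|---|
| innermost | a redex strictly below a marked occurrence |
| outermost | a redex strictly above a marked occurrence |
| leftmost | a redex left of a marked occurrence |
| max-parallel | a redex parallel to all marked occurrences |
| forbidden pattern $(\ell,o,\lambda)$ | a match of $\ell$ and a marked occurrence at, strictly above, or strictly below $X_o$, according to $\lambda$ |

For $E=\emptyset$ these are the definitions of [22]. Violation formulas are closed under disjunction. So intersections like leftmost-outermost are definable as well, and so is context-sensitive rewriting, which is given by finitely many forbidden patterns.

Following [21], let $t(C,\mu)^0=t$ and $t(C,\mu)^{n+1}=C[t(C,\mu)^n\mu]$. The position of the hole $\Box$ in $C$ is always called $p$.

**Definition 4 ($\mathcal S$-loops modulo $E$).** A *loop modulo $E$* is a derivation

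$$t_1\to_{Q_1}t_1'=_E t_2\to_{Q_2}\cdots\to_{Q_m}t_m'=_E C[t_1\mu]\qquad(m\ge1).$$

Its *$n$-th iteration* consists of the steps $t_i(C,\mu)^n\to_{p^nQ_i}t_i'(C,\mu)^n$. It is an *$\mathcal S$-loop* if the strategy $\mathcal S$ allows all steps of all iterations.

A subset of $\mathbb N$ is *effectively ultimately periodic* if one can compute a representation of it as the union of a finite set and finitely many arithmetic progressions.

## 3 Equal Factors of Iterated Morphisms

Fix a finite alphabet $\Gamma$, a non-erasing morphism $h:\Gamma^*\to\Gamma^*$, and a non-empty word $w$. Let $w_n=h^n(w)$ and $\|h\|=\max_a|h(a)|$. Every position of $w_{n+1}$ is a *child* of the position of $w_n$ whose image contains it.

An *interval* $I$ is a set of consecutive positions of some $w_n$, and $\langle I\rangle$ is the word it carries. For $i\le n$, its $i$-th ancestors form an interval $I^i$ of $w_{n-i}$. For a subinterval $P\subseteq I$ we have

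$$|I^1\setminus P^1|\le|I\setminus P|.\tag{1}$$

Two words $u,u'$ are *$K$-close* if they have a common, possibly empty, factor $z$ with $|u|,|u'|\le|z|+K$. Our aim is to show that equal factors have close ancestors.

### 3.1 One Generation

The morphism $h$ is *elementary* [7] if it cannot be written as $g\circ f$ with $f:\Gamma^*\to\Delta^*$, $g:\Delta^*\to\Gamma^*$, and $|\Delta|<|\Gamma|$. We use the following known facts.

**Theorem 5 (Elementary morphisms; [10], [1, Prop. 4.9 and Thm. 4.5]).** *An elementary morphism is injective on right-infinite words and on left-infinite words. Moreover, a bi-infinite word with two different factorizations into images of letters is periodic.*

The next lemma is a relative of Mossé's recognizability theorem [15]. The reduction to elementary morphisms follows [1, 7], and the treatment of high powers is related to [11].

**Lemma 6 (Parents of equal factors).** *One can compute a number $c$ such that $\langle I^1\rangle$ and $\langle J^1\rangle$ are $c$-close whenever $I,J$ are intervals of $w_n$, $n\ge1$, with $\langle I\rangle=\langle J\rangle$.*

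*Proof.* By (1), the statement implies that $K$-close factors have $(K+c)$-close parents. We use induction on $|\Gamma|$.

Suppose that $h=g\circ f$ with $|\Delta|<|\Gamma|$. After deleting the letters of $\Delta$ that are unused or erased by $g$, both morphisms are non-erasing and have images of length at most $\|h\|$. So such a factorization can be found by search. Let $\tilde c$ be the constant for $f\circ g$ and the words $\tilde w_n=f(w_n)$, and consider the chain

$$w_0\xrightarrow{f}\tilde w_0\xrightarrow{g}w_1\xrightarrow{f}\tilde w_1\xrightarrow{g}\cdots.$$

Let $n\ge2$. The children of $I$ and $J$ in $\tilde w_n$ carry equal words, so their ancestors in $\tilde w_{n-2}$ carry $2\tilde c$-close words. From these we obtain $\langle I^1\rangle$ and $\langle J^1\rangle$ by applying $g$ and deleting fewer than $\|g\|$ letters at each end. Thus $c=\max(|w|,(2\tilde c+2)\|g\|)$ suffices, also for $n=1$.

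Now let $h$ be elementary. Say that the $m$-th position in the image of a letter $a$ has *state* $(a,m)$, and put $L=1+(\sum_a|h(a)|)^2$. When two occurrences of one word are read in parallel, a pair of states repeats within any $L$ consecutive positions. The stretch between the repetitions can be iterated forever. Hence, injectivity on infinite words gives the following property and its mirror image:

$$\text{if $x,x'$ start with different letters, then common prefixes of $h(x),h(x')$ are shorter than $L$.}\tag{2}$$

*Case 1: for some $k$, the $k$-th positions of $I$ and $J$ are both first children.* Cut both intervals before these positions. Let $v$ be the word of the right parts. Write the words of their parents as $z\beta$ and $z\beta'$, where $z$ is their longest common prefix. If $|v|\le|h(z)|$, then $\beta$ and $\beta'$ are empty. Otherwise, both are non-empty, and the part of $v$ after $h(z)$ is shorter than $L$ by (2). Every letter of $\beta$ and $\beta'$ has a child in this part, so $|\beta|,|\beta'|<L$. The left parts are symmetric. Thus $\langle I^1\rangle$ and $\langle J^1\rangle$ are $2L$-close.

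*Case 2: there is no such $k$.* We may assume $|I|>2L$. Iterate a stretch among the first $L$ positions to the left, and a stretch among the last $L$ positions to the right. This gives a bi-infinite word with two factorizations that have no boundary in common. It is periodic by Theorem 5, and its left tail shows that it has a period smaller than $L$. By (1), we may discard $L$ positions at each end of $I$ and $J$. So it remains to treat the case where $\langle I\rangle=\langle J\rangle$ is a factor of a power of a primitive word $y$ with $|y|<L$.

Consider the graph whose vertices are the conjugacy classes of primitive words shorter than $L$. It has an edge $[y_1]\to[y]$ if $h(y_1)$ is a power of a conjugate of $y$. Every vertex has at most one outgoing edge.

*Claim.* If $\langle I\rangle$ is a factor of a power of $y$ and $|I^1|\ge L+2$, then $\langle I^1\rangle$ results from a power $y_1^e$ with $[y_1]\to[y]$ by adding at most $3L+2$ letters at its ends.

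Indeed, let $x$ be $\langle I^1\rangle$ without its first and last letter. Two of the prefixes of $x$ of length at most $|y|$ have images whose lengths agree modulo $|y|$. Hence $x=x_0ux_1$, where $u$ is non-empty, $|x_0u|<L$, and $h(u)$ is a power of a conjugate of $y$. Then $h(ux_1)$ is a prefix of $h(u^\omega)$. By (2), $ux_1$ is a prefix of $u^\omega$ followed by fewer than $L$ letters. The claim follows by taking the primitive root of $u$ for $y_1$.

By the claim, if arbitrarily high powers of $y$ occur in the words $w_n$, then the same holds for a predecessor of $[y]$. So $[y]$ is reachable from a cycle, and therefore lies on it. Consequently, there is an $e_0$ such that $y_1^{e_0}$ occurs in no $w_n$ whenever the vertex $[y_1]$ is not on a cycle. We can find $e_0$ by search. To see this, note that the factors of $w_n$ of length at most $k$ determine those of $w_{n+1}$, so one can decide whether a given word ever occurs.

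Intervals shorter than $\|h\|(Le_0+3L+2)$ have parents of bounded length. For longer $I$ and $J$, the claim gives powers $y_1^e$ and $y_2^{e'}$ with $e,e'\ge e_0$. Both $[y_1]$ and $[y_2]$ lie on cycles and have the successor $[y]$, so they are equal. Both $e\,|h(y_1)|$ and $e'\,|h(y_1)|$ lie between $|I|-(3L+2)\|h\|$ and $|I|$, which bounds $|e-e'|$. Hence, the common factor $y_1^{\min(e,e')-1}$ misses only a computably bounded number of letters of $\langle I^1\rangle$ and $\langle J^1\rangle$. ∎

### 3.2 Bounded Letters

Iterating Lemma 6 gives the error $ic$ after $i$ generations, and such growth really occurs. Let $h(a)=ad$, $h(b)=bdd$, $h(d)=d$, and $w=ab$. Then $w_n=ad^nbd^{2n}$. For $1\le i\le n/2$, the factors $d^n$ directly after $a$ and after $b$ have the ancestors $ad^{n-i}$ and $bd^{n-2i}$. We will see that non-growing letters at the ends of a factor are the only obstacle.

A letter $a$ is *growing* if $|h^n(a)|$ is unbounded, and *bounded* otherwise. It is well known that this is decidable. A word or interval is *tight* if it starts and ends with a growing letter. Ancestors of tight intervals are tight. For growing $a$, let $\mathrm{first}(a)$ and $\mathrm{last}(a)$ be the first and the last growing letter of $h(a)$. We call $h$ *normal* if

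- (N1) $h^2(a)=h(a)$ for all bounded $a$,
- (N2) $|h(a)|\ge2$ for all growing $a$, and
- (N3) the maps $\mathrm{first}$ and $\mathrm{last}$ are idempotent.

Every non-erasing morphism has a computable normal power, since the iterates of bounded letters and of the two maps are eventually periodic. For the rest of this section, $h$ is normal.

A *gap* is a tight interval with exactly two growing positions. The parent of a gap is a gap or a single position. Conversely, every gap $G$ is the parent of exactly one gap $G^+$, its *successor*. It reaches from the last growing child of the left end of $G$ to the first growing child of the right end, so $|G^+|\ge|G|$. The description of long gaps in the next proof is classical, cf. [17]. Let $B=|w|\cdot\|h\|^3$.

**Lemma 7 (Gaps).**

1. *If $G$ is a gap with $|G|>B$, then $\langle G^1\rangle$ depends only on $\langle G\rangle$.*
2. *The interior of every gap is a product of at most five words, each with a period of at most $B\|h\|$.*

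*Proof.* Consider a gap whose parent is a gap. By (N3), it carries a word $bvb'$ with $\mathrm{last}(b)=b$ and $\mathrm{first}(b')=b'$. Let $s$ be the longest suffix of $h(b)$ of bounded letters, and let $s'$ be the longest such prefix of $h(b')$. By (N1) and induction, for $j\ge1$ the $j$-th successor of this gap carries

$$b\;s\;h(s)^{j-1}\;h(v)\;h(s')^{j-1}\;s'\;b'.\tag{3}$$

If $|G|>B$, then $G^1,G^2,G^3$ exist and are gaps. Apply (3) to $G^2$ with $j=1$ and $j=2$. It shows that $\langle G^1\rangle$ results from $\langle G\rangle$ by deleting $h(s)$ and $h(s')$ at places determined by $b$ and $b'$. This proves the first statement.

The second statement is trivial if $|G|\le B$. Otherwise, take the largest $k$ such that $G^k$ is a gap. Then $|G^k|\le\max(|w|,\|h\|)$ and hence $|G^{k-1}|\le B$. Now apply (3) to $G^{k-1}$. ∎

This allows us to keep the common factor of Lemma 6 tight.

**Lemma 8 (Parents of equal tight factors).** *One can compute a number $c'$ with the following property. If $I,J$ are tight intervals of $w_n$, $n\ge1$, with $\langle I\rangle=\langle J\rangle$, then $\langle I^1\rangle$ and $\langle J^1\rangle$ have a common factor $z'$ that is tight or empty and satisfies $|I^1|,|J^1|\le|z'|+c'$.*

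*Proof.* By Lemma 6, there are intervals $P\subseteq I^1$ and $P'\subseteq J^1$ which carry the same word $z$ and miss at most $c$ positions each. Let $M=1+\max(B,c\|h\|)$ and $c'=c+2M$. If $|z|<M$, take the empty word.

Otherwise, we repair the left end of $z$. If there is a growing letter among its first $M$ letters, we delete everything before it. If not, then the first $M$ positions of $P$ and $P'$ lie inside gaps $G\subseteq I^1$ and $G'\subseteq J^1$. As $I$ is tight, it contains $G^+$, and $|G^+|>M$. The positions of $I$ up to the left end of $G^+$ are children of positions in $I^1\setminus P$, so there are fewer than $M$ of them. Thus $G^+$ is the first gap in $I$ with more than $M$ positions. The same holds for $G'^+$ in $J$. These two gaps therefore carry the same word, and Lemma 7 gives $\langle G\rangle=\langle G'\rangle$.

If $z$ has no growing letter, then $P\subseteq G$ and we take $z'=\langle G\rangle$. Otherwise, $G$ and $G'$ end at the first growing letter of $z$ in $P$ and $P'$. So $P\cup G$ and $P'\cup G'$ carry the same word, which starts with a growing letter.

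The right end is repaired symmetrically. The two repairs only change what lies before the first and after the last growing letter of $z$, and they delete at most $2M$ letters. ∎

### 3.3 Arbitrarily Many Generations

The positions that are lost in Lemma 8 contain no long runs of bounded letters. Therefore, the accumulated error shrinks when we pass to parents, and this compensates for the new error.

**Theorem 9 (Ancestors of equal tight factors).** *Let $h$ be normal. One can compute a number $K$ such that for all $n$, all tight intervals $I,J$ of $w_n$ with $\langle I\rangle=\langle J\rangle$, and all $i\le n$, the words $\langle I^i\rangle$ and $\langle J^i\rangle$ are $K$-close.*

*Proof.* Let $P_0=I$ and $P_0'=J$. By Lemma 8, we can successively choose tight or empty intervals $P_{i+1}\subseteq P_i^1$ and $P'_{i+1}\subseteq (P'_i)^1$ which carry the same word and miss at most $c'$ positions each. We show that $d_i=|I^i\setminus P_i|$ never exceeds

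$$K=(c'+1)(c'+2)+c'.$$

The argument for $J$ is the same. We have $d_0=0$, and once $P_i$ is empty, $d_i$ cannot increase. So we only consider indices $i$ with $P_i\ne\emptyset$.

First, every run of bounded letters in $I^{i+1}\setminus P_{i+1}$ has length at most $c'$. Since $P_i^1$ is tight, such a run lies entirely inside or entirely outside $P_i^1$. In the first case, the bound holds by the choice of $P_{i+1}$. In the second case, note that the run contains no end of the tight interval $I^{i+1}$. So its children form a run of bounded letters in $I^i\setminus P_i$ which is at least as long, and the bound follows by induction.

Now let $D=I^{i+1}\setminus P_i^1$ and $m=|D|$. The set $D$ consists of an initial and a final part of $I^{i+1}$. By tightness and the bound on runs, at least $m/(c'+1)$ of its positions are growing. Every position of $D$ has a child in $I^i\setminus P_i$. By (N2), every growing position has two such children, except possibly for the two ends of $I^{i+1}$. Hence

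$$d_i\ge m+\frac m{c'+1}-2\qquad\text{and}\qquad d_{i+1}\le m+c'.$$

If $m\ge(c'+1)(c'+2)$, then $d_{i+1}\le d_i$. Otherwise, $d_{i+1}\le K$. ∎

## 4 Deciding Equalities between Factors

We now turn Theorem 9 into an automaton. As in the numeration of Dumont and Thomas [6], the *address* of a position of $w_n$ is the sequence $k_0\dots k_n$ that leads to it: start at position $k_0$ of $w$, and in step $j$ go to the $k_j$-th child. We read a tuple of positions of $w_n$ in parallel, as one word of length $n+1$.

**Definition 10 (Regular and counting relations).** A relation on the positions of the words $w_n$ is *regular* if one finite automaton accepts exactly the addresses of its tuples, for all $n$. It is a *counting relation* if this can be done by a nondeterministic finite automaton whose transitions carry integer vectors, where an accepting run must have sum zero.

The order of positions and the predicates for letters are regular. By the usual automata constructions, regular relations are effectively closed under Boolean operations and under quantification over the positions of $w_n$. Counting relations include the regular ones and are effectively closed under conjunction, disjunction, and existential quantification.

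Consider an interval $[\pi,\pi']$ of $w_n$. Let $U_j$ be the word strictly between the ancestors of $\pi$ and $\pi'$ in $w_j$. It is empty if these ancestors coincide. Then

$$U_{j+1}=\gamma_j\,h(U_j)\,\delta_j\qquad\text{with }|\gamma_j|,|\delta_j|<\|h\|,\tag{4}$$

and a finite automaton that reads the two addresses knows $U_0$ and the current words $\gamma_j,\delta_j$.

Such an automaton can also keep track of whether $U_j$ belongs to a given regular language. We use a standard device, cf. [2]. Take a finite monoid that recognizes the language, and store $\eta(U_j)$ for *all* morphisms $\eta$ from $\Gamma^*$ to this monoid. This finite table is updated by

$$\eta(U_{j+1})=\eta(\gamma_j)\cdot(\eta\circ h)(U_j)\cdot\eta(\delta_j).$$

In particular, membership of $\langle[\pi,\pi']\rangle$ in a regular language is a regular relation.

**Lemma 11 (Equality of tight factors).** *If $h$ is normal, then "$I$ and $J$ are tight and $\langle I\rangle=\langle J\rangle$" is an effectively regular relation on the four end points.*

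*Proof.* The automaton checks that the end letters are growing and agree, and that both or none of the intervals are single positions. It remains to check $U_n=U_n'$, where $U_j$ and $U_j'$ are the words of (4) for $I$ and $J$.

A *witness* for a pair $(U,U')$ is a tuple $(\alpha,\beta,\alpha',\beta')$ of words of length at most $K$ such that $U=\alpha z\beta$ and $U'=\alpha'z\beta'$ for some $z$. If $\langle I\rangle=\langle J\rangle$, then every pair $(U_j,U_j')$ has a witness: take the common factor from Theorem 9 and remove its end letters. The automaton guesses a witness for each $j$, and it accepts if the last one consists of empty words.

We have to verify the guesses. For $j=0$ there are finitely many cases. Suppose that $(\alpha,\beta,\alpha',\beta')$ is a witness for $(U_j,U_j')$ with middle part $z$. For $Z=h(z)$, the next pair is

$$\bigl(\,\gamma_jh(\alpha)\,Z\,h(\beta)\delta_j,\quad \gamma_j'h(\alpha')\,Z\,h(\beta')\delta_j'\,\bigr).$$

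Let $\mathcal L$ be the set of all words $Z$ for which the next guess is a witness for the displayed pair. This language is effectively regular. Indeed, the required equality of lengths does not depend on $Z$. Apart from finitely many short words, the remaining condition compares a bounded prefix and suffix of $Z$ with fixed words, and it compares letters of $Z$ at a fixed distance.

So the next guess is correct iff $U_{j+1}$ belongs to the regular language $\gamma_jh(\alpha)\,\mathcal L\,h(\beta)\delta_j$. Only finitely many such languages arise, and the automaton tracks all of them. ∎

Counters are only needed for the bounded letters at the two ends of a factor.

**Lemma 12 (Equality of arbitrary factors).** *If $h$ is normal and $w$ is tight, then $\langle I\rangle=\langle J\rangle$ is effectively a counting relation.*

*Proof.* An interval with a growing letter consists of a tight interval and two possibly empty runs of bounded letters. We can guess the points of division. So by Lemma 11, it suffices to treat intervals of bounded letters.

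As $w$ is tight, these lie inside gaps. By Lemma 7, two of them carry the same word iff both can be cut into the same number of pieces, at most five, such that corresponding pieces

- are prefixes of $y^\omega$ for a common word $y$ with $1\le|y|\le B\|h\|$, and
- have the same length.

The first condition is regular. For the second, note that all words in (4) now consist of bounded letters. For $n\ge1$, (N1) gives

$$|U_n|=|h(U_0)|+\sum_{j<n-1}|h(\gamma_j\delta_j)|+|\gamma_{n-1}\delta_{n-1}|.$$

So one counter can compute the difference of the lengths of two pieces, where the automaton guesses which step is the last one. ∎

**Theorem 13 (Existential statements about factors).** *Let $h$ be any non-erasing morphism and let $w$ be a non-empty word. Let $\psi(\pi_1,\dots,\pi_k)$ be a Boolean combination of regular relations and equations $\langle[\pi_i,\pi_j]\rangle=\langle[\pi_{i'},\pi_{j'}]\rangle$. Then the set of all $n$ such that $\psi$ holds for some positions of $h^n(w)$ is effectively ultimately periodic.*

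*Proof.* Choose $d$ such that $h^d$ is normal. We treat each residue $r$ of $n$ modulo $d$ separately, using $h^d$ and the start word $w_r$. A finite automaton can expand the new addresses to blocks of old ones, so regular relations remain regular. To make the start word tight, we enclose it in two copies of a new letter $\#$ with image $\#\#$, and we restrict all variables to the other positions.

Two words differ iff one is a proper prefix of the other, or they have equal, possibly empty, prefixes followed by different letters. Thus negated equations can be eliminated by further existential quantifiers. By Lemma 12, $\psi$ defines a counting relation.

For the corresponding automaton, consider the vectors that count how often each transition is used on a path from an initial to a final state. By Parikh's theorem [18], they form an effectively semilinear set. The condition that the sum is zero is linear, and so is the length of the path. Hence, the lengths of accepting runs form an effectively ultimately periodic set. ∎

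In particular, given a word pattern with variables and constants, one can compute all $n$ for which $h^n(w)$ is an instance of the pattern, and all $n$ for which it contains one.

## 5 Loops modulo A and C

The main theorem is the following. We prove it in the next two subsections.

**Theorem 14 (Violations are ultimately periodic).** *Let $E$ be AC-free. Given a term $t$, a set $Q$ of its positions, a context $C$, a substitution $\mu$, and a violation formula $\Phi$, the set*

$$\{\,n\mid \Phi\text{ holds in }\mathcal O(t(C,\mu)^n,\;p^nQ)\,\}$$

*is effectively ultimately periodic.*

We abbreviate $T_n=t(C,\mu)^n$. We may assume that

- (i) if $x\mu$ is a variable, then $x\mu^2=x\mu$, and
- (ii) $t$ has the form $C[s]$.

Indeed, each sequence $x,x\mu,x\mu^2,\dots$ eventually consists of non-variable terms or is an eventually periodic sequence of variables. So some computable power $\mu^d$ satisfies (i). For $C'=\Box(C,\mu)^d$ we have $T_{r+dn}=T_r(C',\mu^d)^n$. We treat each $r$ with $d\le r<2d$ separately, which ensures (ii), and we evaluate $\Phi$ directly for $T_0,\dots,T_{d-1}$.

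### 5.1 Deciding Loops modulo Associativity

Assume that there are no commutative symbols. We encode terms as words such that applying $\mu$ becomes a morphism. Brackets must then anticipate whether a variable will later be merged into the surrounding list. We say that a term $s$ has *sort* $f$ if the root of $s\mu$ is the associative symbol $f$. All other terms have sort $\bot$. By (i), $s$ and $s\mu$ have the same sort.

**Definition 15 (Codes).** The *code* of a term is defined by

$$\begin{aligned}
\ulcorner x\urcorner&=x,\\
\ulcorner f(s_1,\dots,s_k)\urcorner&=f\,[\ulcorner s_1\urcorner]\cdots[\ulcorner s_k\urcorner]&&\text{if $f$ is not associative,}\\
\ulcorner f(s_1,s_2)\urcorner&=e_1\,f\,e_2&&\text{if $f$ is associative.}
\end{aligned}$$

Here $e_i=\ulcorner s_i\urcorner$ if $s_i$ has sort $f$, and $e_i=[\ulcorner s_i\urcorner]$ otherwise.

So an associative node of the flat form is written as $e_1f\cdots fe_k$, where all arguments are bracketed except for variables of sort $f$. Consequently, $\ulcorner s\urcorner=\ulcorner s'\urcorner$ iff $s=_A s'$.

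Let $h$ map each of the finitely many relevant variables $x$ to $\ulcorner x\mu\urcorner$, and let it fix function symbols and brackets. As $\mu$ preserves sorts, $h(\ulcorner s\urcorner)=\ulcorner s\mu\urcorner$.

All terms $T_n\mu$ have the same sort. This is clear if $C=\Box$, and otherwise it follows from (ii). Hence, there are fixed words $\gamma,\delta$ with $\ulcorner T_{n+1}\urcorner=\gamma\,h(\ulcorner T_n\urcorner)\,\delta$. We add two letters with $h(\triangleright)=\triangleright\gamma$ and $h(\triangleleft)=\delta\triangleleft$. Then $h$ is non-erasing, and for $w=\triangleright\ulcorner t\urcorner\triangleleft$ we obtain

$$h^n(w)=\triangleright\,\ulcorner T_n\urcorner\,\triangleleft.$$

The relation between matching brackets is regular. Every bracket is created once and is merely copied afterwards. Two brackets match iff they descend from a matching pair in $w$, from a matching pair in the image of one variable position, or from a matching pair of $\gamma\delta$ created in one step. A finite automaton can check this on the addresses.

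The occurrences in $T_n$ correspond bijectively to the intervals of $\ulcorner T_n\urcorner$ that have one of the following forms:

- the whole code, the inside of a matching pair of brackets, or a single variable;
- a well-bracketed interval that contains an associative symbol outside all its brackets, but neither starts nor ends with an associative symbol.

The intervals of the second kind are the parts $e_if\cdots fe_j$, $i<j$, of associative nodes. The interval of an occurrence $O$ carries the code of $T_n|_O$. We now translate the relations of Definition 2.

- $O<O'$ is proper inclusion of the interval of $O'$ in that of $O$.
- For non-associative $f$, a split states that the interval of $O$ has the form $f[O_1]\cdots[O_k]$. For associative $f$, it states that the interval has the form $e_1fe_2$, where $e_i$ is $O_i$ or $[O_i]$.
- The marked occurrences are the descendants of the intervals of $w$ that belong to $Q$. Their end points are reached by always taking the first child or always taking the last child.
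- $O\approx O'$ states that the two intervals carry the same word.

The set of occurrences, $<$, and the splits are first-order definable from the order, the letters, and the matching of brackets. So they are regular, and so is the marking. Hence $\Phi$ translates to a statement of the form required in Theorem 13. This proves Theorem 14 in the absence of commutative symbols.

### 5.2 Adding Commutative Symbols

Now let $E$ be any AC-free theory. A *rearrangement* of $(t,C,\mu)$ results from swapping the arguments of some commutative symbols in $t$, in $C$, and in the terms $x\mu$, where marked positions are moved along. There are finitely many rearrangements, and they do not change the structures $\mathcal O(T_n,p^nQ)$ up to isomorphism.

A *conflict* is a pair of subterms $f(s,s')$ and $f(r,r')$ of the same term $T_n$ where $f$ is commutative, $s=_Ar'$, $s'=_Ar$, and $s\ne_As'$.

**Lemma 16 (Avoiding conflicts).** *Under assumptions (i) and (ii), some rearrangement has no conflict.*

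*Proof.* We first construct a relation $\succ$ on $E$-classes that orders each pair of distinct classes in exactly one direction. It need not be transitive. With $|s|$ denoting the number of symbols of $s$, it will satisfy:

- (a) $s\succ s'$ implies $s\mu\succeq s'\mu$;
- (b) if $|s\mu^k|>|s'\mu^k|$ for all large $k$, then $s\succ s'$.

Call two pairs $(s,s')$ and $(r,r')$ of distinct classes *linked* if there are $i,j$ with $s\mu^i=r\mu^j\ne s'\mu^i=r'\mu^j$. This is an equivalence relation.

No pair is linked to its reverse. Otherwise, there would be classes $r\ne r'$ and some $d>0$ with $r\mu^d=r'$ and $r'\mu^d=r$. Since substitutions never decrease size, $\mu$ would map every variable of $r$ to a variable or constant. Then (i) would give $r\mu^2=r\mu$, and thus $r'=r\mu^d=r\mu^{2d}=r$.

So the equivalence classes come in mirror pairs, and we define $\succ$ by choosing one class from each mirror pair. This ensures (a). The pairs that satisfy the premise of (b) form a union of classes which is disjoint from its mirror image. So the choice can be made to satisfy (b).

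Call a term *sorted* if $s\succeq s'$ holds for each subterm $f(s,s')$ with commutative $f$. Sorted terms that are $E$-equal are also $A$-equal. This follows by induction on their size: if the arguments of two sorted commutative nodes agree crosswise modulo $E$, then all four are $E$-equal, so they also agree in the given order. Hence, sorted terms contain no conflict, since a conflict would give $s\succeq s'\succeq s$ and thus $s=_As'$.

We now choose the rearrangement. Sort $t$, all terms $x\mu$, and all subterms of $C$ that do not contain the hole. At each commutative symbol above the hole, move the argument with the hole to the front.

By induction, all $T_n$ are sorted. Indeed, if $T_n$ is sorted, then so is $T_n\mu$ by (a). Let $f(D,s)$ be a subcontext of $C$ with commutative $f$. By (ii), $T_n$ has a proper subterm that is $E$-equal to $s$. Hence $|D[T_n\mu]\mu^k|\ge|T_n\mu^k|>|s\mu^k|$ for all $k$, and (b) gives $D[T_n\mu]\succ s$. Thus $T_{n+1}$ is sorted. ∎

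The existence of a conflict in $T_n$ is expressed by a violation formula modulo associativity alone, where commutative symbols are regarded as free. By Section 5.1, we can therefore test all rearrangements and find one without conflicts.

For this rearrangement, $E$-equal occurrences in $T_n$ are $A$-equal. This again follows by induction on their size. If the arguments of two commutative nodes agree crosswise modulo $E$, then they do so modulo associativity. As there is no conflict, all four arguments are $A$-equal.

So $\approx$ has the same meaning with and without the commutativity axioms. For each commutative $f$, we replace $f(X;X_1,X_2)$ in $\Phi$ by $f(X;X_1,X_2)\vee f(X;X_2,X_1)$, and we apply Section 5.1 once more. This completes the proof of Theorem 14. ∎

Applying Theorem 14 to each step of a loop gives the desired procedure.

**Corollary 17 (Loops modulo A and C are decidable).** *Let $E$ be AC-free. Given a loop modulo $E$ and a violation formula defining a strategy $\mathcal S$, the set of iterations that violate $\mathcal S$ is effectively ultimately periodic. In particular, the following questions are decidable.*

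- *Is the loop an $\mathcal S$-loop?*
- *Do all but finitely many of its iterations respect $\mathcal S$?*

A positive answer to either question proves non-termination under $\mathcal S$. Theorem 14 with $C=\Box$ and $Q=\{\varepsilon\}$ also shows that the matching problems of [20] are decidable modulo every AC-free $E$.

## 6 Loops modulo AC and Further Undecidable Cases

### 6.1 One AC-Symbol

Let $+$ be an AC-symbol, let $\mathsf e$ be a constant, and let $\mathsf p$ be a free binary symbol. We write $j\,s$ for a sum of $j$ copies of $s$, and we omit summands with $j=0$. For variables $a,b,c,d$, let

$$\mu=\{a/a+\mathsf e,\quad b/b+2a+\mathsf e,\quad c/c+\mathsf p(a,b),\quad d/d+b\}.$$

By induction, the following equations hold modulo AC:

$$a\mu^n=a+n\,\mathsf e,\qquad b\mu^n=b+2n\,a+n^2\,\mathsf e,$$

$$c\mu^n=c+\sum_{j<n}\mathsf p(a\mu^j,b\mu^j),\qquad d\mu^n=d+\sum_{j<n}b\mu^j.$$

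Thus a left-hand side can guess numbers by selecting summands of $c\mu^n$. It can test two sums for equality by completing both to $d\mu^n$ with the same remainder. We obtain squares from second differences. This device is taken from Dong's work on equations over Laurent polynomials [5, Lemma 3.2].

By Matiyasevich's theorem [13], there is a finite system $\mathcal D$ of polynomial equations in integer unknowns $k_1,\dots,k_m$ such that it is undecidable, given $N\ge1$, whether $\mathcal D$ has a solution with $k_1=N$. Let $k_0=0$. Using auxiliary unknowns and $2xy=(x+y)^2-x^2-y^2$, we may assume that all equations have the form $k_i=1$, $k_i+k_j=k_l$, or $k_l=k_i^2$. We may also assume that each equation $k_l=k_i^2$ has a companion $k_i+k_j=k_0$ in $\mathcal D$.

We associate pairs of terms with these equations and with the condition $k_1=N$.

| Equation | $S$ | $S'$ |
|---|---|---|
| $k_1=N$ | $x_1$ | $x_0+v$ |
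| $k_i=1$ | $x_i$ | $x_0+\mathsf e$ |
| $k_i+k_j=k_l$ | $x_i+x_j$ | $x_l+x_0$ |
| $k_l=k_i^2$, with companion $k_i+k_j=k_0$ | $y_i+y_j+2x_0$ | $2y_0+2x_l$ |

Let $(S_1,S_1'),\dots,(S_r,S_r')$ be all these pairs. For $0\le i\le m$, let $R_i=z_i+\mathsf p(x_i,y_i)+z_i'$. With further variables $v_1,\dots,v_r$ and a free symbol $\mathsf g$, define

$$\begin{aligned}
\ell&=\mathsf g(v,\;R_0,\dots,R_m,\;S_1+v_1,\;S_1'+v_1,\dots,S_r+v_r,\;S_r'+v_r),\\
u&=\mathsf g(v,\;\underbrace{c,\dots,c}_{m+1},\;\underbrace{d,\dots,d}_{2r}).
\end{aligned}$$

Let $u_N$ result from $u$ by replacing $v$ by $N\mathsf e$.

**Lemma 18 (Connection of $\mathcal D$ and matching).** *There is an $n$ such that $u_N\mu^n$ is an instance of $\ell$ modulo AC iff $\mathcal D$ has a solution with $k_1=N$.*

*Proof.* Suppose that $u_N\mu^n=_E\ell\sigma$. Then $v\sigma=_E N\mathsf e$. The arguments $R_i$ show that there are $n_i<n$ with $x_i\sigma=_Ea\mu^{n_i}$ and $y_i\sigma=_Eb\mu^{n_i}$. Cancelling the common remainders in the last $2r$ arguments gives $S\sigma=_ES'\sigma$ for all pairs in the table.

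Put $k_i=n_i-n_0$ and count the summands $\mathsf e$. The first three rows directly give the associated equations. The last row gives

$$n_i^2+n_j^2+2n_0=2n_0^2+2n_l.$$

By the companion equation, $n_i=n_0+k_i$ and $n_j=n_0-k_i$. So the displayed equation is equivalent to $k_i^2=k_l$.

Conversely, take a solution and choose $n_0$ such that all $n_i=n_0+k_i$ are non-negative. Define $\sigma$ on $v$, $x_i$, and $y_i$ as above. The same calculation shows that $S\sigma$ and $S'\sigma$ have equally many summands $\mathsf e$. They also have equally many summands $a$ and $b$; in the last row, this uses $n_i+n_j=2n_0$.

For large $n$, the sum $c\mu^n$ contains each $\mathsf p(x_i,y_i)\sigma$, neither as its first nor as its last summand. Moreover, $d\mu^n$ properly contains each of the sums $S\sigma$. So $\sigma$ can be extended to the variables $z_i$, $z_i'$, and $v_j$. ∎

**Theorem 19 (Loops modulo AC are undecidable).** *There is a TRS of three rules, over one AC-symbol and otherwise free symbols, for which it is undecidable whether a given loop of one step is an innermost loop. The same holds for the outermost, leftmost, and max-parallel strategies, and for every intersection of one or more of these four.*

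*Proof.* Take the rules

$$\mathsf f(a,b,u)\to\mathsf{cons}(u,\;\mathsf f(a,b,u)\mu),\qquad \ell\to\mathsf e,\qquad \mathsf{cons}(\ell,z)\to\mathsf e,$$

where $z$ is a fresh variable. For $t_N=\mathsf f(a,b,u_N)$ and $C_N=\mathsf{cons}(u_N,\Box)$, the first rule gives the loop $t_N\to C_N[t_N\mu]$. Its $n$-th iteration rewrites the only $\mathsf f$-term in

$$\mathsf{cons}(u_N,\;\mathsf{cons}(u_N\mu,\;\dots\;\mathsf{cons}(u_N\mu^{n-1},\;t_N\mu^n)\dots)).$$

If no $u_N\mu^n$ is an instance of $\ell$, then each of these terms has exactly one redex, and the loop respects all four strategies. If $u_N\mu^n$ is an instance of $\ell$, then iteration $n$ is not innermost. Moreover, iteration $n+1$ is neither leftmost nor max-parallel by the second rule, and it is not outermost by the third rule. The theorem follows from Lemma 18. ∎

### 6.2 Limits modulo Associativity

One may want to start the derivation of a loop with particular values $\theta$ for its variables. This gives the terms $t(C,\mu)^n\theta$. Terms of the form $t\mu^n\theta$ are also used to prove non-looping non-termination [8]. Corollary 17 does not extend to this setting.

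**Theorem 20 (Instantiated loops are undecidable).** *Let $+$ be associative only. For the TRS and strategies of Theorem 19 and for $\theta=\{a/\mathsf e,b/\mathsf e,c/\mathsf e,d/\mathsf e\}$, it is undecidable, given $N$, whether the derivation through the terms $t_N(C_N,\mu)^n\theta$ respects the strategy.*

*Proof.* Modulo associativity, we have $a\mu^n\theta=(n+1)\mathsf e$ and $b\mu^n\theta=(n+1)^2\mathsf e$, and $d\mu^n\theta$ is a sum of unboundedly many $\mathsf e$. Commutativity is irrelevant for such sums. The terms $R_i$ can select any inner summand of $c\mu^n\theta$ by associativity alone. So the proof of Lemma 18 applies to $u_N\mu^n\theta$, where $n_i+1$ replaces $n_i$ when counting the summands $\mathsf e$. The proof of Theorem 19 is unchanged. ∎

Finally, the restriction on $\approx$ in Definition 3 cannot simply be dropped.

**Theorem 21 (Arbitrary first-order strategies are undecidable).** *There is a fixed loop, over one associative symbol and otherwise free symbols, for which it is undecidable whether a given first-order sentence over the relations of Definition 2 holds in some iteration.*

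*Proof.* Take the rule $\mathsf g(x,y)\to\mathsf g(x,y)\mu$ with $\mu=\{x/\mathsf f(x,x,y),\;y/y+\mathsf e\}$. The $\mathsf f$-nodes of $x\mu^n$ form a complete binary tree. Say that such a node has *level* $j$ if its third argument is $y+j\mathsf e$. The levels are $0,\dots,n-1$.

Two $\mathsf f$-nodes have the same level iff they are related by $\approx$. The level is zero iff the third argument does not split. For a positive level $j$, the occurrence $j\mathsf e$ is definable by splitting off the first summand. So addition of levels is definable with splits and $\approx$.

Each leaf $x$ represents the set of levels at which its path enters a first argument. All sets of levels arise in this way, and membership is definable. Hence, monadic second-order sentences about $\{0,\dots,n-1\}$ with the graph of addition translate to first-order sentences about the $n$-th iteration.

The remaining argument is standard. In this logic, $i$ divides $j$ iff $j$ belongs to every set that contains $0$ and is closed under adding $i$ where defined. This gives least common multiples, and thus squares via $i^2+i=\mathrm{lcm}(i,i+1)$ for $i\ge1$. These definitions are always sound, and they are complete once $n$ exceeds the numbers involved. So for every Diophantine equation over $\mathbb N$ we obtain a sentence that holds in some iteration iff the equation is solvable. ∎

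## 7 Conclusion

For the standard evaluation strategies, checking a loop modulo associativity and commutativity axioms is decidable as long as no symbol has both axioms. One procedure covers all definable strategies, and it computes exactly which iterations violate the strategy. It can be combined with any method that finds loops. With a single AC-symbol, the problem is undecidable for innermost, outermost, leftmost, and max-parallel rewriting.

The procedure is based on the fact that equal tight factors of an iterated normal morphism have close ancestors in all generations. This also yields a decision procedure for existential statements about factors that applies to every non-erasing morphism.

We have not analyzed the complexity of these procedures, and we have not treated identity axioms. It also remains to find useful classes of AC-systems for which loops can be checked. The reduction in Section 6 uses non-left-linear rules and multisets nested inside multisets, so these are natural features to restrict.
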